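# THE SWEET SPOT OF COMMUNITY EMBEDDINGS: A SHARP LAW FOR THE NORMALIZED CUT IN SYMMETRIC BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the quality of node embeddings that minimize the normalized cut depends on the embedding size $k$. The graph is an assortative stochastic block model with $n$ nodes and $K\le n/\log n$ equal communities. We assume that $k\to\infty$ and that the background degree is at least of order $k\log^6 n$. For every relation between $k$ and $K$, we find the sharp signal-to-noise threshold at which a global minimizer becomes informative, and its limiting quality above that threshold. When $K\to\infty$, the threshold is smallest exactly for $k\sim K$, where no embedding of size $O(K)$ has a lower one. Around this sweet spot, quality is an explicit tent function of $k/K$ that rises faster than it falls. When $K$ is fixed, the embedding size acts as the temperature of a Curie–Weiss–Potts model. An oversized minimizer can then be uninformative even though a spectral embedding recovers the communities.

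## 1 INTRODUCTION

A node embedding is easy to interpret if each of its dimensions is a community. Deep MinCut (DMC) learns such embeddings by sampling one-hot membership vectors and minimizing their normalized cut (Anonymous, n.d.). The embedding size $k$ is then also the number of learned communities. It must be chosen without knowing the true number $K$.

Experiments on block models led the authors of DMC to two observations: quality peaks when $k$ matches $K$, and too large a size does less harm than too small a size. They explain this by the merging and splitting of true communities. However, splitting alone loses no label information. A full account must also consider spurious communities, which have a small cut by chance and compete with the true ones for the $k$ dimensions.

We resolve this competition for global minimizers of the loss. We work in the symmetric assortative block model, with $k\to\infty$, $K\le n/\log n$ and background degree at least of order $k\log^6n$. The minimizer is uninformative below the signal-to-noise ratio

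$$
s^*(k,K)=\frac{(k+K)^2}{kK^2}\cdot\frac{b(\kappa)^2}{\log k},\qquad \kappa=\min(k,K),\qquad b(\kappa)=\frac{\kappa-1}{\kappa-2}\log(\kappa-1),\tag{1}
$$

where $b(2)=1$, and it is informative above it. When $k$ and $K$ are comparable,

$$
s^*\sim\Big(\sqrt{k/K}+\sqrt{K/k}\Big)^2\,\frac{\log K}{K},
$$

which is smallest at $k=K$.

We also compute the limiting quality of a linear probe above the threshold. This yields both the peak and its asymmetry in closed form. It also reveals a third effect: a sufficiently oversized embedding loses its correlation with the communities altogether.

## 2 RELATED WORK

**Embedding size.** Yin & Shen (2018) explain the best dimension of factorized word embeddings by a bias–variance trade-off. Taing & Levin (2026) study spectral embeddings of misspecified dimension. Both concern matrix factorizations. We study the discrete objective of Shi & Malik (2000), on which DMC and related neural methods are based (Nazi et al., 2019; Bianchi et al., 2020).

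**Cuts in block models.** With the correct number of parts and a strong signal, semidefinite programs certify that the planted partition is optimal (Agarwal et al., 2015; Ling & Strohmer, 2018). Dembo et al. (2017) and Sen (2018) express optimal cut values with a fixed number of parts through spin-glass ground states. We know of no earlier sharp threshold or overlap formula for the normalized cut with a misspecified number of parts.

**Information-theoretic limits.** For fixed $K$ and large constant degree, Banks et al. (2016) place the threshold for community detection between about $2\log K/K$ and $4\log K/K$. Banks et al. (2018) show that the constant is $4$ in the Gaussian analogue as $K\to\infty$. Chin et al. (2025) treat growing $K$ in sparse graphs, up to constant factors. Such bounds cannot explain why a particular loss fails where other methods succeed, as happens below (1) when $k$ is far from $K$.

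**Proof techniques.** Strengthening a weak second moment bound by concentration is due to Frieze (1990). Bounding an overlap matrix row by row follows Achlioptas & Naor (2005). A single spurious community resembles a large average submatrix (Bhamidi et al., 2017). Our two-level union bound is inspired by Derrida (1985).

## 3 EMBEDDINGS AND PLANTED COMMUNITIES

**Graphs.** The nodes are divided into planted communities $V_1,\dots,V_K$ of size $n/K$, with $K\ge2$. Pairs are joined independently, with probability $p$ inside a community and $q$ otherwise, where $0<q\le 1/2$ and $q\le p\le1$. Put

$$
v=q(1-q),\qquad d=nv,\qquad s=\frac{n^2(p-q)^2}{K^2d}.
$$

Thus $d$ is within a factor two of the background degree $nq$, and $s$ is the signal-to-noise ratio. We write $D$ for the expected degree. All parameters may depend on $n$, and "whp" means with probability tending to one as $n\to\infty$. Our standing assumption is

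$$
k\to\infty,\qquad d\ge k\log^6 n,\qquad K\le n/\log n.\tag{A}
$$

Some degree condition is necessary, since dangling sets dominate the normalized cut of sparse graphs (Zhang & Rohe, 2018).

**Normcut loss.** A one-hot embedding of size $k$ is a partition $\mathcal C=(C_1,\dots,C_k)$ of the nodes. Its loss is

$$
\operatorname{ncut}(\mathcal C)=k-\sum_{j}\frac{2e(C_j)}{\operatorname{vol}(C_j)},
$$

where $e(C)$ counts the edges inside $C$ and $\operatorname{vol}(C)$ is the total degree of $C$. Terms of zero volume are omitted. Our results hold whether or not empty parts are allowed, and no balance constraint is imposed. We write $x_j=|C_j|/n$ and call $\pi_j=(|C_j\cap V_a|/|C_j|)_{a\le K}$ the *composition* of $C_j$.

**Quality.** For any embedding $\mathbf H\in\mathbb R^{n\times k}$, let $\Pi_{\mathbf H}$ project onto the span of its columns and the all-ones vector. Let $\Pi_*$ project onto the span of the indicators of the $V_a$. The fraction of label variance explained by a least-squares linear probe is

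$$
R^2=\frac{\Phi-1}{K-1},\qquad \Phi=\operatorname{Tr}(\Pi_{\mathbf H}\Pi_*).
$$

For a partition,

$$
\Phi=\sum_{j,a}\frac{|C_j\cap V_a|^2}{|C_j||V_a|}=K\sum_jx_j\|\pi_j\|^2\in[1,\kappa].
$$

The *overlap* $Q=(\Phi-1)/(\kappa-1)$ rescales this range to $[0,1]$. For $k\ge K$ it equals $R^2$.

## 4 THE SWEET SPOT

We first state the threshold and the exact quality, and then compare with arbitrary embeddings. The proofs are in Appendix A.

### 4.1 Threshold for every embedding size

**Theorem 1.** *Assume (A) and fix $\varepsilon>0$. Let $Q$ be the overlap of any minimizer of the normcut loss.*

1. *If $s\le(1-\varepsilon)s^*(k,K)$, then $Q\to0$ in probability.*
2. *If $s\ge(1+\varepsilon)s^*(k,K)$, then $Q\ge c(\varepsilon)>0$ whp.*

### 4.2 Exact quality

**Theorem 2.** *Assume (A) and $s/s^*\to\theta\in(1,\infty)$. The overlap of any minimizer converges in probability as follows.*

*(a) Let $k/K\to\rho\in[0,\infty)$. If $\rho=0$, then $Q\to1-1/\theta$. Otherwise, with $r=\min(\rho,1/\rho)$,*

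$$
Q\to\frac1{2r}\left(1+r-\frac{1-r}{\sqrt{1-4r/(\theta(1+r)^2)}}\right).
$$

*(b) Let $K\to\infty$, $k/K\to\infty$ and $\log K/\log k\to\ell$. Then $Q\to\min\{1,(1-1/\theta)/\ell\}$, read as $1$ if $\ell=0$.*

*(c) Let $K$ be fixed, put $\beta=2b(K)\sqrt\theta$, and let $\mu$ be the largest solution of*

$$
\mu=\frac{1-e^{-\beta\mu}}{1+(K-1)e^{-\beta\mu}}.
$$

*Then $Q\to\mu^2$. All but $o(n)$ nodes lie in parts whose composition is within $o(1)$ of a permutation of*

$$
\pi^\mu=\tfrac1K\big(1+(K-1)\mu,\,1-\mu,\dots,1-\mu\big).
$$

*If instead $s/s^*\to\infty$, then $Q\to1$ in probability.*

**Idea of the proof.** Minimizing the loss amounts to maximizing $\sqrt s\,\Phi+N$, where $N$ measures the background edges that fall inside the parts by chance. The best spurious partition has $N\approx2\sqrt{k\log k}$. Agreeing with the planted communities leaves fewer partitions to choose from, which lowers the attainable $N$. We compute this trade-off with matching upper and lower bounds. For fixed $K$ it is only a fraction of order $1/\log k$ of $N$, so the optimum is needed beyond its leading order.

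**Sampled embeddings.** The proofs apply to every partition whose loss is within $o(\kappa\sqrt{s^*d}/D)$ of the minimum. By Markov's inequality, they also cover a Gumbel-max sample from any logits whose expected loss is that close to the minimum.

### 4.3 Comparison with arbitrary embeddings

Let $K\to\infty$. By (1), the ratio of $s^*$ to $\log K/K$ tends to $(1+\rho)^2/\rho$ if $k/K\to\rho\in(0,\infty)$. It diverges if $k/K$ tends to $0$ or $\infty$. Hence the smallest threshold is $(4+o(1))\log K/K$, and it is attained exactly when $k/K\to1$.

The following companion result shows that no other method of comparable size has a lower threshold. The constant is the one that Banks et al. (2018) obtained for Gaussian noise, and we do not claim it as new.

**Theorem 3.** *Fix $\varepsilon>0$. Let $K\to\infty$, $d\ge K\log^6n$ and $s\le(4-\varepsilon)\log K/K$, and let the planted partition be uniformly random. Then every embedding of size $O(K)$ computed from the graph has $\mathbb E R^2\to0$.*

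## 5 EFFECTS OF THE EMBEDDING SIZE

### 5.1 Sizes comparable to the number of communities

**Setup.** We hold the graph model fixed and vary $k$ on the scale of $K$.

**Corollary 1.** *Assume (A), $k/K\to\rho\in(0,\infty)$ and $s\sim\alpha\cdot4\log K/K$ with $\alpha>1$. Then any minimizer satisfies, in probability,*

$$
R^2\to\max\left\{0,\ \frac{1+\rho}2-\frac{|\rho-1|}{2\sqrt{1-1/\alpha}}\right\}.
$$

**Results.** Quality is a tent function with peak $1$ at $\rho=1$. Its rising slope exceeds the magnitude of its falling slope by exactly one. Table 1 evaluates the formula.

*Table 1: Limiting $R^2$ of the minimizer.*

| $k/K$ | 1/4 | 1/2 | 1 | 3/2 | 2 | 4 |
|---|---|---|---|---|---|---|
| $\alpha=4/3$ | 0 | 0.250 | 1 | 0.750 | 0.500 | 0 |
| $\alpha=25/9$ | 0.156 | 0.438 | 1 | 0.938 | 0.875 | 0.625 |

This is the shape reported in the DMC paper. That experiment used a spectral solver, a link prediction score and parameters outside (A), so the agreement is qualitative.

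### 5.2 Oversized embeddings

**Setup.** Assume (A), fix $K$, and let $1\ll s\ll k/\log k$. We compare the minimizer with the top $k$ eigenvectors of the adjacency matrix $\mathbf A$.

**Results.** The minimizer has $R^2\to0$ by Theorem 1. In contrast, $\|\mathbf A-\mathbb E\mathbf A\|=O(\sqrt d)$ whp (Lei & Rinaldo, 2015), and $\mathbb E\mathbf A$ has a gap $\sqrt{sd}$ below its $K$-th eigenvalue. The Davis–Kahan theorem therefore gives $R^2=1-O(1/s)$ for the spectral embedding.

An example is $K=2$, $q=1/2$, $p=1/2+n^{-1/10}$ and $k=\lfloor n^{9/10}\rfloor$. Here exact minimization fails although $s=n^{4/5}$.

## 6 CONCLUSION

Under (A), one formula gives the recovery threshold of the normalized cut for all embedding sizes and numbers of equal communities, and the quality above it is explicit. The results describe global and near-global minimizers. Bounded $k$, sparser graphs, unequal communities and the solutions reached by gradient descent are not covered.

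## REFERENCES

D. Achlioptas and A. Naor. The two possible values of the chromatic number of a random graph. *Annals of Mathematics*, 162, 2005.

N. Agarwal, A. S. Bandeira, K. Koiliaris, and A. Kolla. Multisection in the stochastic block model using semidefinite programming. arXiv:1507.02323, 2015.

Anonymous. Unsupervised learning of node embeddings by detecting communities. Manuscript under double-blind review, n.d.

J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In *COLT*, 2016.

J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64, 2018.

S. Bhamidi, P. S. Dey, and A. B. Nobel. Energy landscape for large average submatrix detection problems in Gaussian random matrices. *Probability Theory and Related Fields*, 168, 2017.

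F. M. Bianchi, D. Grattarola, and C. Alippi. Spectral clustering with graph neural networks for graph pooling. In *ICML*, 2020.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. In *COLT*, 2025.

M. Costeniuc, R. S. Ellis, and H. Touchette. Complete analysis of phase transitions and ensemble equivalence for the Curie–Weiss–Potts model. *Journal of Mathematical Physics*, 46, 2005.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

A. Dembo, A. Montanari, and S. Sen. Extremal cuts of sparse random graphs. *Annals of Probability*, 45, 2017.

B. Derrida. A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46, 1985.

R. S. Ellis and K. Wang. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Processes and their Applications*, 35, 1990.

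A. M. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81, 1990.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43, 2015.

S. Ling and T. Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation. arXiv:1806.11429, 2018.

A. Nazi, W. Hang, A. Goldie, S. Ravi, and A. Mirhoseini. GAP: Generalizable approximate graph partitioning framework. arXiv:1903.00614, 2019.

S. Sen. Optimization on sparse random hypergraphs and spin glasses. *Random Structures & Algorithms*, 53, 2018.

J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 22, 2000.

R. Taing and K. Levin. On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014, 2026.

Z. Yin and Y. Shen. On the dimensionality of word embedding. In *NeurIPS*, 2018.

Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. In *NeurIPS*, 2018.

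## A PROOFS

Sections A.1–A.4 assume (A). Error terms are uniform over partitions, and sums run over nonempty parts. For a probability vector $\pi$ on $B$ points, $\operatorname{Ent}(\pi)$ is its entropy and $I(\pi)=\log B-\operatorname{Ent}(\pi)$.

We use two inequalities from Boucheron et al. (2013, Chapters 2 and 6).

* *Bernstein.* A sum of independent Bernoulli variables with total variance $\sigma^2$ exceeds its mean by at least $\sqrt{2\sigma^2y}+y/3$ with probability at most $e^{-y}$. The same holds for the lower tail.
* *Self-bounding functions.* Let $W\ge0$ be a function of independent edges. Suppose that deleting any one edge lowers $W$ by an amount in $[0,1]$, and that these amounts sum to at most $W$. Then

$$
\Pr(W\ge\mathbb EW+y)\le e^{-y^2/(2\mathbb EW+2y/3)},\qquad \Pr(W\le\mathbb EW-y)\le e^{-y^2/(2\mathbb EW)}.\tag{2}
$$

### A.1 Separating signal and noise

Generate the graph by comparing independent uniform variables, one per pair, with the edge probabilities. The pairs whose variable is at most $q$ form a *background graph* with law $G(n,q)$. Let $e_0$ count background edges, and let $e_1=e-e_0$.

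For a set $F$ of pairs put $X(F)=e_0(F)-q|F|$. For a node set $S$, $X(S)$ refers to the pairs inside $S$. Define the *noise*

$$
N(S)=\frac{2X(S)}{|S|\sqrt d},\qquad N(\mathcal C)=\sum_jN(C_j).
$$

For fixed $S$, $N(S)$ has mean zero and variance at most $2/n$. The scale of the problem is

$$
\Lambda=\kappa\sqrt{s^*}=\Big(1+\frac{\kappa}{\max(k,K)}\Big)b(\kappa)\sqrt{\frac k{\log k}}\to\infty.
$$

By (A),

$$
k\log^2n/\sqrt d\le\sqrt k/\log n=o(\Lambda).\tag{3}
$$

Let $J(F)$ be minus the logarithm of the binomial tail $\Pr(\operatorname{Bin}(|F|,q)\ge y)$, evaluated at $y=e_0(F)$. Then $\Pr(J(F)\ge y)\le e^{-y}$, and Bernstein's inequality gives $X(F)\le\sqrt{2v|F|J(F)}+J(F)/3$. A union bound gives the following principle.

**(U)** If a deterministic family of pair sets is divided into at most $(n+1)^2$ classes, then whp every member $F$ of every class $\mathcal F$ has $J(F)\le\log|\mathcal F|+3\log n$.

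For $T\subseteq S$, let $F_{S,T}$ consist of the pairs inside $S$ that are not inside $T$. There are at most $n^{|S|}$ choices of $(S,T)$ with given sizes. So whp $J(F_{S,T})\le4|S|\log n$ for all of them. Consequently, if $|F_{S,T}|\le\zeta|S|^2/2$, then

$$
\frac{2X(F_{S,T})}{|S|\sqrt d}\le2\sqrt{\frac{\zeta J(F_{S,T})}n}+\frac{3\log n}{\sqrt d}.\tag{4}
$$

Taking $T=\emptyset$ and using Cauchy–Schwarz, whp every partition satisfies

$$
\sum_jN(C_j)_+\le2\sqrt{\frac kn\sum_jJ(C_j)}+\frac{3k\log n}{\sqrt d}=O(\sqrt{k\log n}).\tag{5}
$$

**Lemma 1.** *There is a deterministic $c_n$ such that whp, for all partitions,*

$$
c_n-\frac D{\sqrt d}\operatorname{ncut}(\mathcal C)=\sqrt s\,\Phi(\mathcal C)+N(\mathcal C)+o(\Lambda+\kappa\sqrt s).
$$

*Proof.* Apply Bernstein's inequality with $y=4|S|\log n$ and take a union bound. By the AM–GM inequality, whp every $S$ satisfies

$$
|e_1(S)-\mathbb Ee_1(S)|\le\frac{\mathbb Ee_1(S)}{\log n}+4|S|\log^2n.
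$$

Since $2\mathbb Ee_1(S)=(p-q)(\sum_a|S\cap V_a|^2-|S|)$, (3) yields

$$
\sum_j\frac{2e_1(C_j)}{|C_j|\sqrt d}=\sqrt s\,\Phi+o(\Lambda+\kappa\sqrt s).\tag{6}
$$

Write $\operatorname{vol}(C_j)=D|C_j|(1+\delta_j)$. Then

$$
\frac D{\sqrt d}\big(k-\operatorname{ncut}(\mathcal C)\big)=\sum_j\frac1{1+\delta_j}\left(\frac{q(|C_j|-1)}{\sqrt d}+N(C_j)+\frac{2e_1(C_j)}{|C_j|\sqrt d}\right).
$$

As $D\ge d/2$, concentration of all degrees gives $\max_j|\delta_j|=O(\sqrt{\log n/d})$ whp. By (5) and (6), dropping $\delta_j$ from the last two terms costs $o(\Lambda+\kappa\sqrt s)$.

For the first term, $\sum_j|C_j||\delta_j|\le\sum_u|\deg u-D|/D$. The right side does not depend on the partition and has mean at most $n/\sqrt D$. Since $qn/\sqrt{dD}=O(1)$, dropping $\delta_j$ here costs $o(\Lambda)$ whp. Finally, $\sum_jq(|C_j|-1)/\sqrt d=qn/\sqrt d+o(\Lambda)$ by (3). ∎

### A.2 Existence of spurious communities

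**Lemma 2.** *Fix an integer $B\ge1$, a probability vector $\pi$ on $B$ points, and $c,\delta>0$. Let $U$ be a deterministic union of $B$ disjoint groups of nodes of equal size. Let $k'\to\infty$ with $|U|/k'\ge cn/k$. For large $n$, with probability at least $1-n^{-2}$, there is a partition of $U$ into $k'$ nonempty parts with total noise at least*

$$
2\sqrt{k'\,\frac{|U|}n\,\big(\log k'-I(\pi)-6\delta\big)}.
$$

*In this partition, all but $o(|U|)$ nodes lie in parts whose composition over the groups is within $o(1)$ of a cyclic shift of $\pi$.*

*Proof.* Put

$$
m=\lfloor|U|/k'\rfloor,\qquad M=\binom m2,\qquad \nu=B\lfloor(k'-1)/B\rfloor.
$$

Then $mv\ge(c/2)\log^6n$. Round $\pi$ to a probability vector $\hat\pi$ with entries in $\frac1m\mathbb Z$. Let $\hat\pi_1,\dots,\hat\pi_\nu$ list each of its $B$ cyclic shifts $\nu/B$ times.

Fix $\nu m/B$ nodes in each group. Let $\Omega$ be the set of ordered partitions of these nodes whose $j$-th part has size $m$ and composition $\hat\pi_j$. Define

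$$
h=\log(\nu/B)+\operatorname{Ent}(\hat\pi),\qquad\lambda=h-\delta,\qquad u=\sqrt{2\lambda mMv},\qquad\xi=\frac u{Mv}.
$$

Then $h=\log k'-I(\pi)+o(1)\to\infty$ and $h\le\log\nu\le\log n$. Also $\xi=O(\sqrt{h/(mv)})=o(h^{-2})$.

For $\tau\in\Omega$, let $E_\tau$ be the event that *every* part $C$ of $\tau$ has $X(C)\ge u$. We apply the second moment method to these events.

**Step 1: one partition.** Let $\Delta=\lceil qM+u\rceil/M-q$. The binomial point probability at $M(q+\Delta)$ is at least $(M+1)^{-1}e^{-M\,\mathrm{KL}(q+\Delta\|q)}$. Taylor's theorem gives

$$
M\,\mathrm{KL}(q+\Delta\|q)\le\frac{M\Delta^2}{2q(1-q-\Delta)}=\lambda m\big(1+o(h^{-2})\big).
$$

The parts are independent, so

$$
\Pr(E_\tau)\ge\exp\big(-\nu\lambda m-o(\nu m/h)\big).\tag{7}
$$

**Step 2: two partitions.** Let $\tau=(C_i)$ and $\tau'=(C'_j)$ be in $\Omega$. Put

$$
f_{ij}=\frac{|C_i\cap C_j'|}m,\quad\omega_i=\sum_jf_{ij}^2,\quad\omega'_j=\sum_if_{ij}^2,\quad y_i=\frac1{1+\omega_i},\quad y'_j=\frac1{1+\omega'_j},
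$$

and let $Y=\sum_iy_i+\sum_jy'_j$. On $E_\tau\cap E_{\tau'}$, the sum $\sum_iy_iX(C_i)+\sum_jy'_jX(C_j')$ is at least $uY$.

This sum is a linear form in the centered edge indicators, with coefficients in $[0,2]$. The parts $C_i$ and $C_j'$ share at most $Mf_{ij}^2$ pairs. Using $2y_iy'_j\le y_i^2+y_j'^2$, the squared coefficients sum to at most

$$
M\sum_iy_i^2(1+\omega_i)+M\sum_jy_j'^2(1+\omega_j')=MY.
$$

A centered edge indicator has log moment generating function at most $v(e^z-1-z)\le vz^2e^z/2$ at $z\ge0$. Chernoff's bound with parameter $\xi$ therefore gives

$$
\Pr(E_\tau\cap E_{\tau'})\le\exp\big(-\xi uY+\tfrac12\xi^2e^{2\xi}vMY\big)=\exp\big(-\lambda mY+o(\nu m/h)\big).
$$

Let $\psi(z)=2z/(1+z)$, so that $y_i=1-\psi(\omega_i)/2$. Let $Z=\sum_\tau\mathbf 1_{E_\tau}$, and take $\tau,\tau'$ independent and uniform in $\Omega$. By (7), Cauchy–Schwarz and the symmetry between $\tau$ and $\tau'$,

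$$
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{o(\nu m/h)}\;\mathbb E_{\tau,\tau'}\exp\Big(\lambda m\sum_i\psi(\omega_i)\Big).\tag{8}
$$

Now replace $\tau'$ by independent labels, where a node of group $a$ receives label $j$ with probability $B\hat\pi_j(a)/\nu$. Conditioned on lying in $\Omega$, this labeling is uniform. It lies in $\Omega$ with probability at least $(n+1)^{-B\nu}$, by the method of types (Cover & Thomas, 2006, Theorem 11.1.4). So the replacement costs a factor $e^{o(\nu m/h)}$. It makes the $\omega_i$ independent given $\tau$.

**Step 3: one row.** We claim that, under independent labels,

$$
\mathbb E\exp\big(\lambda m\psi(\omega_i)\big)\le e^{o(m/h)}.\tag{9}
$$

Put $\gamma=h^{-5/2}$, $\epsilon=h^{-2/5}$ and $f=\max_jf_{ij}$. Note that $\psi$ is increasing and $2$-Lipschitz on $[0,\infty)$.

*Outcomes with $f\le1-\epsilon$.* Call a label $j$ popular if $f_{ij}\ge\gamma$, and let $t$ be the sum of $f_{ij}$ over popular labels. Then $\omega_i\le tf+\gamma$. If $t>0$, then $t\ge f\ge\gamma$. Thus, also when $t=0$,

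$$
\psi(\omega_i)\le t\,\frac{2f}{1+f^2}+2\gamma\le t(1-\epsilon^2/2)+2\gamma.
$$

There are at most $\nu^{1/\gamma}$ possible nonempty sets of popular labels. A node receives a label from a given such set with probability at most $B/(\gamma\nu)$. Hence a given value $t>0$ has probability at most

$$
\nu^{1/\gamma}\binom m{tm}\Big(\frac B{\gamma\nu}\Big)^{tm}\le\nu^{1/\gamma}\Big(\frac{eB}{\gamma^2\nu}\Big)^{tm}\le\nu^{1/\gamma}e^{-tmh(1-\epsilon^2/2)}.
$$

The last step uses $h\epsilon^2=h^{1/5}\gg\log h$. These outcomes contribute at most $(m+1)\nu^{1/\gamma}e^{2\gamma hm}$ to (9). This is $e^{o(m/h)}$, because $m\ge ch^6$.

*Outcomes with $f>1-\epsilon$.* Here $\omega_i\le f^2+(1-f)^2$, so

$$
\psi(\omega_i)\le f+\frac{(1-f)^3}{f+(1-f)^2}\le f+2\epsilon^3.
$$

Some $T\subseteq C_i$ of size $fm$ receives a single label $j$. There are $\nu\binom m{fm}=e^{o(m)}$ choices of $(j,T)$. The composition $\pi_T$ of $T$ is within $O(\epsilon)$ of $\hat\pi_i$. By Gibbs' inequality and the uniform continuity of entropy, each choice has probability at most

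$$
\exp\big(-fm(\log(\nu/B)+\operatorname{Ent}(\pi_T))\big)=e^{-fmh+o(m)}.
$$

Since $h\epsilon^3\to0$, these outcomes contribute at most $m\,e^{-\delta m+o(m)}\le1$. This proves (9).

By (8) and (9), $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(\nu m/h)}$.

**Step 4: concentration.** Let $W=\max_{\tau\in\Omega}\sum_ie_0(C_i)$. This function is self-bounding, because only an edge inside a part of a fixed maximizer can lower it. Put

$$
W_0=\nu(qM+u)\le3\nu vM,\qquad y=\delta\nu u/h.
$$

For large $n$ we have $y^2/(2W_0)\ge\delta^2\nu m/(4h)$.

The event $Z>0$ implies $W\ge W_0$. If $\mathbb EW\le W_0-y$, the upper tail in (2) would give $\Pr(Z>0)\le e^{-\delta^2\nu m/(4h)}$, contradicting Step 3. So $\mathbb EW>W_0-y$. The function $z\mapsto(z-W_0+2y)^2/z$ increases for $z\ge W_0-2y$, so the lower tail in (2) gives

$$
\Pr(W\le W_0-2y)\le e^{-y^2/(2W_0)}\le n^{-3}.
$$

Outside this event, some $\tau\in\Omega$ has noise at least

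$$
\frac{2\nu u(1-2\delta/h)}{m\sqrt d}\ge2\nu\sqrt{\frac{(m-1)(h-5\delta)}n}.
$$

Here $\nu^2(m-1)=k'|U|(1-o(1/h))$.

The unused nodes number between $(k'-\nu)m$ and $Bm+k'=o(|U|)$. Divide them in advance into $k'-\nu\in[1,B]$ parts of size at least $m$. By Bernstein's inequality, each of these parts has noise at least $-O(\sqrt{\log n/n})$ with probability at least $1-n^{-3}$. This is a fraction $o(1/h)$ of the main term, and the lemma follows. ∎

### A.3 The trade-off between overlap and noise

We refer to the relations between $k$ and $K$ in Theorem 2 as regimes (a), (b) and (c), and set $r=0$ when $\rho=0$. This section concerns only the background graph, so it does not depend on $s$. Put

$$
\widetilde N(\mathcal C)=\frac{N(\mathcal C)-2\sqrt{k\log k}}\Lambda,\qquad
g(w)=\begin{cases}\dfrac2{1+r}\Big(\sqrt{(1-w)(1-rw)}-1\Big)&\text{in (a)},\\[2ex]-\dfrac{2w}{1+\sqrt{1-\ell w}}&\text{in (b)}.\end{cases}
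$$

**Lemma 3.** *In regimes (a) and (b):*

1. *Whp every partition has $\widetilde N\le g(\Phi/\kappa)+o(1)$.*
2. *For each fixed $w\in[0,1)$, whp some partition into $k$ nonempty parts has $\Phi/\kappa\ge w-o(1)$ and $\widetilde N\ge g(w)-o(1)$.*

*Proof in regime (a).* Here $\Lambda\sim(1+r)\sqrt{k\log k}$. One of $\kappa/k$ and $\kappa/K$ equals $1$, and the other tends to $r$.

*Upper bound.* Fix $\eta\in(0,1)$. Call a set *heavy* if it meets each $V_a$ in no node or in at least $\eta n/K$ nodes. A heavy set of size $m$ meets at most $mK/(\eta n)$ communities, whose union has at most $m/\eta$ nodes. Since $K\log K\le n$, the number of such sets is at most

$$
K^{mK/(\eta n)}(e/\eta)^m\le e^{c_\eta m},\qquad c_\eta=1/\eta+\log(e/\eta).
$$

We also have $\log\binom nm\le m\log(en/m)\le m\log k+n/k$. By (U), whp all heavy $T$ and all $S\supseteq T$ satisfy

$$
J(T)\le c_\eta|T|+3\log n,\qquad J(F_{S,T})\le|S\setminus T|\log k+c_\eta|T|+n/k+3\log n.
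$$

Let $T_j$ be the union of those sets $C_j\cap V_a$ that have at least $\eta n/K$ nodes, and let $t_j=|T_j|/|C_j|$. Apply (4) to the pairs inside $T_j$, and to $F_{C_j,T_j}$ with $\zeta=1-t_j^2$. This gives

$$
N(C_j)\le2\sqrt{(1-t_j)\,x_j(1-t_j^2)\log k}+4\sqrt{c_\eta x_j+\frac1k+\frac{3\log n}n}+\frac{6\log n}{\sqrt d}.
$$

The last two terms sum over $j$ to $O_\eta(\sqrt k)=o(\Lambda)$.

The contribution of $C_j$ to $\Phi$ is at most $\min(t_j,Kx_jt_j^2)+\eta$. Therefore

$$
\sum_j(1-t_j)\le k-\Phi+\eta k,\qquad\sum_jx_j(1-t_j^2)\le1-\frac\Phi K+\frac{\eta k}K.
$$

Apply Cauchy–Schwarz and let $\eta\to0$ slowly. Since $k=O(K)$, we obtain

$$
N(\mathcal C)\le2\sqrt{k\log k\,(1-\Phi/k)(1-\Phi/K)}+o(\Lambda),
$$

which is the first claim.

*Lower bound.* Use $i=\lfloor w\kappa\rfloor$ planted communities as parts, so that $\Phi\ge i$. Their total noise has mean zero and variance at most $2k/n$. Apply Lemma 2 to the remaining nodes, with $B=1$ and $k'=k-i\ge(1-w)k$. This gives noise at least $(2-o(1))\sqrt{(k-i)(1-i/K)\log k}$, as required. ∎

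*Proof in regime (b).* Put $L=\log k$. Here $\kappa=K$ and $\Lambda\sim\log K\sqrt{k/L}$. Uniformly in $w\in[0,1]$,

$$
2\sqrt{k(L-w\log K)}-2\sqrt{kL}=\Lambda\big(g(w)+o(1)\big).\tag{10}
$$

*Upper bound.* Consider the sets $S$ with $|S|=xn$ and $\max_a|S\cap V_a|=t|S|$. Their number is at most

$$
K\binom{n/K}{t|S|}\binom n{(1-t)|S|}\le K\exp\Big(|S|\big(\log(2e/x)-t\log K\big)\Big).
$$

For a partition let $t_j=\max_a\pi_j(a)$. Then $\sum_jx_jt_j\ge\Phi/K$ and $\sum_jx_j\log(1/x_j)\le L$. By (U), (3) and (5),

$$
N(\mathcal C)\le2\sqrt{k(L'+2)}+o(\Lambda),\qquad L'=L-\frac\Phi K\log K.
$$

Removing the additive $2$ costs at most $2\sqrt{k/L'}$. This is $o(\Lambda)$, since $L\le L'+\log K$, $L'\ge\log(k/K)\to\infty$ and $K\to\infty$. Now apply (10).

*Lower bound.* Let $i=\lfloor wK\rfloor$ and $z=i/K$. If $\ell=1$, use the construction from regime (a). Its noise is at least $(2-o(1))\sqrt{k(1-w)L}$, which suffices because $\Lambda\sim\sqrt{kL}$.

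If $\ell<1$, put

$$
L_1=\log(k/K),\qquad\bar L=zL_1+(1-z)L,\qquad k_1=\Big\lfloor\frac{kL_1}{K\bar L}\Big\rfloor,\qquad k_0=k-ik_1.
$$

Then $k_0\ge k(1-z)L/\bar L$, $\log k_0=L-O(1)$ and $\log k_1=L_1-O(1)$. Moreover, $L_1$ has the same order as $L$.

Use Lemma 2 with $B=1$ to split each of $i$ planted communities into $k_1$ parts, and the remaining nodes into $k_0$ parts. All applications succeed whp, and $\Phi\ge i$. The total noise is at least

$$
\big(2-O(1/L)\big)\sqrt{k/\bar L}\,\big(zL_1+(1-z)L\big)=2\sqrt{k\bar L}-O(\sqrt{k/L}).
$$

The error is $o(\Lambda)$, and $\bar L=L-z\log K$. Again (10) applies. ∎

**Lemma 4.** *In regime (c):*

1. *Whp every partition has $b(K)\widetilde N\le-\sum_jx_jI(\pi_j)+o(1)$.*
2. *For each fixed probability vector $\pi$ on $K$ points, whp some partition into $k$ nonempty parts has $\Phi\ge K\|\pi\|^2-o(1)$ and $b(K)\widetilde N\ge-I(\pi)-o(1)$.*

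*Proof.* Here $\Lambda\sim b(K)\sqrt{k/\log k}$. Uniformly for bounded $z$,

$$
2\sqrt{k(\log k-z)}=2\sqrt{k\log k}-(z+o(1))\sqrt{k/\log k}.\tag{11}
$$

The second claim follows from Lemma 2 with $B=K$ and $k'=k$, on letting $\delta\to0$ slowly.

For the first claim, group the partitions by the table $(|C_j\cap V_a|)_{j,a}$. There are at most $(n+1)^{kK}$ tables. Put $\bar I=\sum_jx_jI(\pi_j)$. By the entropy bound on multinomial coefficients, the number of partitions with a given table is at most

$$
e^{n(\operatorname{Ent}(x)-\bar I)}\le e^{n(\log k-\bar I)}.
$$

For a fixed partition, the variables $J(C_j)$ are independent and satisfy $\mathbb Ee^{(1-1/n)J(C_j)}\le n$. Hence $\Pr(\sum_jJ(C_j)\ge y)\le n^ke^{-(1-1/n)y}$. By a union bound, whp all partitions satisfy

$$
\sum_jJ(C_j)\le n(\log k-\bar I)+O(k\log n)=n(\log k-\bar I+o(1)).
$$

Combine this with (3), (5) and (11). ∎

### A.4 Threshold and exact quality

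*Proof of Theorems 1 and 2.* Every subsequence has a further subsequence that lies in one of the three regimes and on which $s/s^*\to\theta\in[0,\infty]$. We compute the limit of $Q$ along such a sequence. By Lemma 1, a minimizer of the loss maximizes

$$
\sqrt{s/s^*}\;\frac\Phi\kappa+\widetilde N\tag{12}
$$

up to an error $o(1+\sqrt{s/s^*})$.

*The case $\theta=\infty$.* By Lemmas 3 and 4, $\widetilde N\le o(1)$ for all partitions. For each $w<1$, some partition has $\Phi/\kappa\ge w-o(1)$ and $\widetilde N\ge-O(1)$. Dividing (12) by $\sqrt{s/s^*}$ shows that $\Phi/\kappa\to1$, so $Q\to1$.

*Regimes (a) and (b) with $\theta<\infty$.* Here $Q=\Phi/\kappa+o(1)$. By Lemma 3 and the continuity of $g$, $Q$ converges to the maximizer of $\sqrt\theta\,w+g(w)$ on $[0,1]$ whenever this maximizer is unique.

We have $g'(0)=-1$. The function $g$ is strictly concave unless $r=1$ or $\ell=0$, in which case $g(w)=-w$. So the maximizer is unique for $\theta\ne1$, and it is $0$ for $\theta<1$.

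Let $\theta>1$. In regime (b), $g'(w)=-1/\sqrt{1-\ell w}$, which gives the stated limit. In regime (a) with $r=1$, the maximizer is $1$. For $r<1$ it is interior and solves

$$
(1+r-2rw)^2=\theta(1+r)^2(1-w)(1-rw).
$$

For $r=0$ this gives $w=1-1/\theta$. For $r>0$, the stated formula follows from the identity

$$
4r(1-w)(1-rw)=(1+r-2rw)^2-(1-r)^2.
$$

In both regimes $g'(w)\ge-1/\sqrt{1-w}$, so the limit is at least $1-1/\theta$.

*Regime (c) with $\theta<\infty$.* Let $\beta=2b(K)\sqrt\theta$ and

$$
F_\beta(\pi)=\tfrac\beta2\|\pi\|^2-I(\pi).
$$

Multiply (12) by $b(K)$ and apply Lemma 4. A minimizer of the loss then satisfies

$$
\sum_jx_jF_\beta(\pi_j)\ge\max F_\beta-o(1).
$$

By compactness, all but $o(n)$ nodes lie in parts whose composition is within $o(1)$ of a maximizer of $F_\beta$.

These maximizers are the equilibrium states of the Curie–Weiss–Potts model (Ellis & Wang, 1990; Costeniuc et al., 2005), with $K=2$ the classical Curie–Weiss case. For $\beta<2b(K)$, the uniform vector is the only maximizer. For $\beta>2b(K)$, the maximizers are exactly the permutations of $\pi^\mu$. In that range $\mu$ is positive, increasing in $\beta$, and at least $(K-2)/(K-1)$.

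Since $K\|\pi^\mu\|^2-1=(K-1)\mu^2$, we get $Q\to0$ for $\theta<1$ and $Q\to\mu^2$ for $\theta>1$. This proves Theorem 2.

For $\theta\le1-\varepsilon$, all subsequential limits are zero. For $\theta\ge1+\varepsilon$, they are bounded below by a positive constant depending only on $\varepsilon$. This proves Theorem 1. ∎

*Proof of Corollary 1.* Here $\theta=4r\alpha/(1+r)^2$ and $R^2=Q\min(\rho,1)+o(1)$. For $\theta>1$, substitute into Theorem 2(a). If $\theta\le1$, then $r<1$ because $\alpha>1$. So $g$ is strictly concave, the unique maximizer above is $w=0$, and the stated formula is also zero. ∎

### A.5 Lower bound for arbitrary embeddings

*Proof of Theorem 3.* Put $\chi=(p-q)^2/v=sK^2/n$. Since $(p-q)/v=K\sqrt{s/d}\to0$, we have $\mathrm{KL}(p\|q)=(1+o(1))\chi/2$.

For a balanced ordered partition $\tau$ into $K$ parts, let $\mathcal L_\tau$ be the likelihood ratio of the model planted at $\tau$ with respect to $G(n,q)$. It is a product over the pairs inside the parts of $\tau$. Let $\mathcal L$ be its average over $\tau$. Under the planted law, $\Pr(\mathcal L\le1/n)\le1/n$.

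Fix the true partition and $\eta\in(0,1)$. Call an intersection of a part of $\tau$ with a true community a *piece*, and call it *large* if it has at least $\eta n/K$ nodes. Let $t(\tau)$ be the fraction of nodes in large pieces. Then $\Phi(\tau)\le K(t(\tau)+\eta)$.

*Prior mass.* To specify a partition with $t(\tau)=t$, list the at most $K/\eta$ index pairs of large pieces, and the set of nodes in them. Each of these nodes then has at most $1/\eta$ possible labels. This gives at most $e^{O_\eta(n)}K^{(1-t)n}$ partitions, out of at least $(K/e)^n$. Their prior mass is therefore at most $e^{-(t-o(1))n\log K}$.

*Pairs in large pieces.* By Bernstein's inequality and a union bound, whp every subset $T$ of a true community satisfies

$$
e(T)\le p\binom{|T|}2+O\big(\sqrt{v(n/K)^3}\big).
$$

Call this event $\mathcal G$. Large pieces contain at most $tn^2/(2K)$ pairs, and each additional edge raises $\log\mathcal L_\tau$ by $O((p-q)/v)$. On $\mathcal G$, these pairs therefore contribute to $\log\mathcal L_\tau$ at most

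$$
\frac{tn^2}{2K}\mathrm{KL}(p\|q)+O\big(n\sqrt{sK}/\eta\big)\le\big((1-\varepsilon/4)t+o(1)\big)n\log K.
$$

*Other pairs.* The factor of a pair joining different true communities has mean $1$. The factor of a pair inside a small piece has mean $1+\chi$, and there are at most $\eta n^2/(2K)$ such pairs. So the product of all these factors has mean at most $e^{2\eta n\log K}$.

Combining the three estimates,

$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\operatorname*{avg}_\tau\mathcal L_\tau\mathbf 1\{t(\tau)\ge12\eta/\varepsilon\}\Big]\le e^{-(\eta-o(1))n\log K}.
$$

Since $\mathcal L\ge1/n$ whp, a posterior sample $\tau$ has $t(\tau)<12\eta/\varepsilon$ whp. As $\eta$ is arbitrary, $\mathbb E\Phi(\tau)=o(K)$.

Let $\bar\Pi$ be the conditional mean of $\Pi_*$ given the graph. Then $\mathbb E\|\bar\Pi\|_F^2=\mathbb E\Phi(\tau)$. For any embedding $\mathbf H$ of size $k=O(K)$ computed from the graph,

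$$
\mathbb E\operatorname{Tr}(\Pi_{\mathbf H}\Pi_*)=\mathbb E\operatorname{Tr}(\Pi_{\mathbf H}\bar\Pi)\le\sqrt{(k+1)\,\mathbb E\|\bar\Pi\|_F^2}=o(K).
$$

Hence $\mathbb ER^2\to0$. ∎
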